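\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsfonts,amsthm,amsmath}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\E}{\mathbb{E}}

\begin{document}
\begin{center}
{\Large \bf Sharp Minimax Rates for the Gain from Joint Modeling of Quantitative and Qualitative Responses}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Quantitative and qualitative (QQ) responses are modeled jointly in the belief that each response helps to predict the others. We determine how much the quantitative responses help in the sparse generative model of Kang, Kang, Chen and Deng. There are $p$ predictors, $q$ quantitative responses and a binary response. The joint precision matrix has fixed degree $d\ge4$ and eigenvalues in $[1/\theta,\theta]$. The response to be predicted is recorded on $n$ units per class, and the remaining quantitative responses on $m$ of them. For both classification and regression, the minimax excess risk is of order
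\[
\frac{\log p}{n}\min\Big\{q,\Big(\frac{n}{\max(m,\log p)}\Big)^{1-\gamma}\Big\},
\qquad
\gamma=\frac{2\log\frac{\theta+1}{\theta-1}}{2\log\frac{\theta+1}{\theta-1}+\log(d-1)} .
\]
A bounded number of quantitative responses therefore improves only the constant. With many of them, joint modeling attains the rate $\log p/n$, while no separate method can beat $(\log p/n)^{\gamma}$. The lower bound rests on an explicit Gaussian network of degree $d$ that spreads a signal over as many predictors as the model allows and leaves no trace of itself in their distribution.
\end{abstract}

\section{Introduction}

Many studies record a class label together with continuous outcomes. In materials science, the stability of a compound comes with computed energies. In medicine, a diagnosis comes with molecular measurements. Such quantitative and qualitative (QQ) responses are often expensive. They are available for training, sometimes on only part of the sample, while a new unit must be assessed from its predictors alone.

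A large literature fits these responses jointly \citep{FL,GA,DJ,WJK}. \citet{KKCD} proposed a generative version, called GAQQ. As in the location model of \citet{OT}, the predictors and the quantitative responses are jointly normal within each class. In addition, the mean difference and the joint precision matrix are sparse. A main motivation for GAQQ is that the responses can learn from each other, and its authors note that the model accommodates several quantitative responses. Their theory compares the fitted rule with an oracle rule. It leaves open the question behind the whole approach: can a joint model achieve an accuracy that no separate model can, and how large is the difference?

Earlier comparisons fall into two groups. The first concerns efficiency in fixed dimension. For example, \citet{TN} found negligible gains when all outcomes depend on the same covariates. The second concerns variables that are seen only in training, known as privileged information \citep{VV}. \citet{PV} gave a construction in which such variables accelerate empirical risk minimization. \citet{Kar} and \citet{JJ} improved on least squares in Gaussian linear dynamical systems. \citet{JR} reduced the variance of least squares and improved upper bounds for the lasso under conditional independence. These results compare with particular estimators or classes of estimators, or they concern constants. The minimax theory of high-dimensional discriminant analysis \citep{CZ}, which followed \citet{Shao} and \citet{CL}, has no quantitative responses and assumes a sparse discriminant direction. That assumption can fail in the GAQQ model once many responses are marginalized out.

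This work answers the question at the level of minimax rates. It makes three contributions. First, we find the minimax excess risk, up to constants, as a function of the number $q$ of quantitative responses and the number $m$ of units on which they are recorded. Separate modeling ($m=0$) and joint modeling ($m=n$) are the two ends of one formula. For large $q$ the effective sample size is $m^{1-\gamma}n^{\gamma}$, with an explicit exponent $\gamma\in(0,1)$. Second, we give a procedure that attains the rate. It imputes the quantitative responses from the generative model and fits a sparse correction on the predictors and the imputed values. Third, we show how to realize certain dense matrices exactly as Schur complements of well-conditioned matrices of bounded degree. This is the main technical step, and it yields the matching lower bound for every degree $d\ge4$ and every eigenvalue bound.

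Section \ref{sec:method} describes the model and the procedure. Section \ref{sec:theory} states the results, and Section \ref{sec:disc} discusses their scope. All proofs are in the Appendix.

\section{The Proposed Method}\label{sec:method}

\subsection{The Model}

Let $X\in\mathbb R^p$ be the predictors, $Y=(y,Y_2,\dots,Y_q)'$ the quantitative responses, and $Z$ a qualitative response that is uniform on $\{1,2\}$. With $W=(X',Y')'$, assume
\begin{equation}\label{model}
W\mid Z=k\ \sim\ N(\mu_k,\Sigma),\qquad k=1,2 .
\end{equation}
Write $C=\Sigma^{-1}$, $\delta=\mu_1-\mu_2$ and $\mu=(\mu_1+\mu_2)/2$. Subscripts denote blocks, and $\|\cdot\|$ is the Euclidean or spectral norm.

Fix integers $d\ge4$, $s\ge1$ and real numbers $\theta>1$, $\Lambda\ge2$. Let $\mathcal C$ be the set of symmetric matrices of order $p+q$ with eigenvalues in $[1/\theta,\theta]$ and at most $d$ nonzero off-diagonal entries in each row. We assume that $C\in\mathcal C$, that $\delta$ has at most $s$ nonzero entries, and that $\delta'C\delta\le\Lambda$. The graph of $C$ is unknown.

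The training data consist of $n$ independent labeled units from each class. In each class, $m$ of the units are \emph{complete}, meaning that all of $W$ is recorded. For the other units we record $X$ when the task is to predict $Z$, and $(X,y)$ when the task is to predict $y$. A prediction for a new unit may use only its $X$.

The following quantities are used throughout:
\begin{gather*}
\rho=\frac{\theta-1}{\theta+1},\qquad
\alpha=\frac{\log(1/\rho)}{\log(d-1)},\qquad
\gamma=\frac{2\alpha}{2\alpha+1},\\
\bar m=\max(m,\log p),\qquad
M_*=\min\{q,(n/\bar m)^{1-\gamma}\},\qquad
\xi_n=\frac{M_*\log p}{n}.
\end{gather*}

\subsection{Parameter Estimation}

Let $O$ index either $X$ or $(X,y)$, and let $H$ index the rest of $W$. Put
\[
\Omega=\Sigma_{OO}^{-1}=C_{OO}-C_{OH}C_{HH}^{-1}C_{HO}.
\]
Both prediction problems reduce to estimating $\Omega a$ for a sparse vector $a$. Although $C$ is sparse, $\Omega a$ is in general dense.

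Given a pilot estimate $\hat C\in\mathcal C$, let $\hat\Omega$ be its Schur complement on $O$, and put
\[
L=\big(I,\ -\hat C_{OH}\hat C_{HH}^{-1}\big).
\]
If $H$ is empty, then $L=I$. For a centered observation $x$ on $O$, the vector $L'x$ consists of $x$ followed by the imputed values of the missing responses.

\begin{proposition}\label{prop}
Let $u_O=a$ and $u_H=-C_{HH}^{-1}C_{HO}a$. Then
\[
\Omega a=\hat\Omega a+L(C-\hat C)u .
\]
\end{proposition}

Thus the error of the plug-in score is linear in the observed and imputed variables. We will show that its coefficient vector $(C-\hat C)u$ is both small and approximately sparse, so it can be estimated from the incomplete units.

Split the units of each class into four batches of size $\lfloor n/4\rfloor$, filling batch 1 with complete units first. Within a batch, pair the units of class 1 and divide the differences by $\sqrt2$. This gives independent centered normal vectors. Let $S_1$ be the sample second moment matrix of such vectors formed from the complete units of batch 1, with $S_1=I$ if there are no pairs. Let $S_3$ be the corresponding matrix for the coordinates $O$ in batch 3. Put $s_*=\lceil 3sd(2d+1)M_*\rceil$.

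\begin{algorithm}[Estimation of $\Omega a$]\label{alg1}\leavevmode

{\bf Step 1}: Choose $\hat C\in\mathcal C$ to minimize $\max_{i,j}|(\hat C^{-1}-S_1)_{ij}|$.

{\bf Step 2}: Minimize $\mathcal L(t)=\frac12t'S_3t-a't$ over the vectors $t=\hat\Omega a+Lz$, where $z\in\mathbb R^{p+q}$ has at most $s_*$ nonzero entries. Take $t=0$ if there is no minimizer.

{\bf Step 3}: Return the projection $\hat t$ of this vector onto the ball of radius $\theta\|a\|$.
\end{algorithm}

A pilot estimate followed by a sparse correction is a familiar scheme in transfer learning \citep{LCL}. Appending an imputed response to the predictors also occurs in \citet{KKCD}. They show that it leaves their plug-in classifier unchanged. Here the imputed responses enlarge the set of sparse corrections.

\subsection{Model Prediction}

Let $\beta=\Sigma_{XX}^{-1}\delta_X$, $\phi=\Sigma_{XX}^{-1}\Sigma_{Xy}$ and $\omega=\delta_y-\phi'\delta_X$. The log odds of class 1 given $X=x$ are $\beta'(x-\mu_X)$, and
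\begin{equation}\label{reg}
\E(y\mid X=x)=\mu_y+\phi'(x-\mu_X)+\frac{\omega}{2}\tanh\frac{\beta'(x-\mu_X)}{2}.
\end{equation}

\begin{algorithm}[Prediction]\label{alg2}\leavevmode

{\bf Step 1}: On the coordinates recorded for all units, compute the difference of the class means in batch 2. Keep its $s$ largest entries in absolute value and project onto the ball of radius $\sqrt{\Lambda\theta}$ to get $\hat\delta$. Let $\hat\mu$ be the average of the two class means in batch 4.

{\bf Step 2}: Obtain $\hat\beta$ from Algorithm \ref{alg1} with $O=X$ and $a=\hat\delta_X$. Predict class 1 if $\hat\beta'(x-\hat\mu_X)\ge0$, and class 2 otherwise.

{\bf Step 3}: To predict $y$, also obtain $\hat t$ from Algorithm \ref{alg1} with $O=(X,y)$ and $a$ the coordinate vector of $y$. Put $\hat\phi=-\hat t_X/\max(\hat t_y,1/\theta)$ and $\hat\omega=\hat\delta_y-\hat\phi'\hat\delta_X$, and substitute the estimates in \eqref{reg}.
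\end{algorithm}

\section{Theoretical Properties}\label{sec:theory}

We use the following conditions.
\begin{itemize}
\item[(C1)] $C\in\mathcal C$.
\item[(C2)] $\delta$ has at most $s$ nonzero entries, and $\Lambda^{-1}\le\delta_X'\Sigma_{XX}^{-1}\delta_X\le\delta'C\delta\le\Lambda$.
\item[(C3)] $q\ge1$, $0\le m\le n$, $p\ge\max(n,q,2)$, and $n\ge K_0\log p$ for a sufficiently large constant $K_0$.
\end{itemize}
All constants, including those implied by $\lesssim$ and $\asymp$, depend only on $(d,s,\theta,\Lambda)$. The symbols $c$ and $K$ denote positive constants that may change from line to line.

\begin{definition}
The excess risks of a classifier $\hat Z$ and a predictor $\hat y$ are
\[
\mathcal E_Z(\hat Z)=\Pr\{\hat Z(X)\ne Z\}-R_{Bayes},\qquad
\mathcal E_y(\hat y)=\E\{\hat y(X)-\E(y\mid X)\}^2 ,
\]
where $R_{Bayes}$ is the Bayes error based on $X$. Both are averaged over the training data. The minimax risks $\mathcal R_Z(n,m)$ and $\mathcal R_y(n,m)$ are the infima, over all procedures, of the largest excess risk under (C1) and (C2).
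\end{definition}

The benchmark for $y$ is the conditional mean. Its error is at most that of the benchmark of \citet{KKCD}, which first assigns a class.

\begin{theorem}\label{thm:upper}
Under (C1)--(C3), Algorithm \ref{alg2} satisfies $\mathcal E_Z\lesssim\xi_n$ and $\mathcal E_y\lesssim\xi_n$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Under (C3), both minimax risks are at least $c\,\xi_n$. Consequently,
\[
\mathcal R_Z(n,m)\asymp\mathcal R_y(n,m)\asymp
\min\Big\{\frac{q\log p}{n},\ \frac{\log p}{\bar m^{1-\gamma}n^{\gamma}}\Big\}.
\]
\end{theorem}

The lower bound covers all procedures, including nonlinear ones that know the form of the model. Taking $m=n$ and $m=0$ compares joint and separate modeling.

\begin{corollary}\label{cor}
Under (C3), for $\mathcal R=\mathcal R_Z$ or $\mathcal R_y$,
\[
\mathcal R(n,n)\asymp\frac{\log p}{n},\qquad
\mathcal R(n,0)\asymp\min\Big\{\frac{q\log p}{n},\Big(\frac{\log p}{n}\Big)^{\gamma}\Big\}.
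\]
The ratio $\mathcal R(n,0)/\mathcal R(n,n)$ tends to infinity if and only if $q\to\infty$ and $n/\log p\to\infty$.
\end{corollary}

With one quantitative response, joint modeling improves the minimax classification risk by at most a constant factor. The gain then grows in proportion to $q$ until it reaches $(n/\log p)^{1-\gamma}$. Beyond that point, separate modeling has the exponent of a univariate nonparametric problem of smoothness $\alpha$. Since $\gamma\sim4/\{\theta\log(d-1)\}$ as $\theta\to\infty$, this exponent can be arbitrarily small.

For an example, take $d=10$ and eigenvalues in $[1/2,2]$, so that $\gamma=1/2$. If $q\ge\sqrt n$ and $m\ge\log p$, the minimax risk is of order $\log p/\sqrt{mn}$. Suppose $m=\sqrt n$ and ignore logarithms. Discarding the incomplete units gives the rate $n^{-1/2}$, and so does discarding the extra responses. Using both gives $n^{-3/4}$.

The exponent has a simple origin. By the polynomial approximation argument of \citet{DMS}, the part of $\Omega a$ beyond graph distance $k$ from the support of $a$ has norm $O(\rho^k)$. There are $O((d-1)^k)$ vertices within that distance. Balancing $\rho^{2k}$ against $(d-1)^k\log p/n$ gives $(\log p/n)^\gamma$, as in weakly sparse regression \citep{RWY}.

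The difficulty is to show that a separate method cannot do better. A tree of unobserved responses with predictors at its leaves attains both the decay and the growth. However, the correlations among the leaves carry information about the tree, and hence about $\Omega a$. They have to be removed, although the interior of the tree has no degree to spare and its spectrum nearly fills the permitted interval. The next theorem shows that they can be removed exactly. It is stated for the interval
\[
I_\rho=[(1-\rho)^2,(1+\rho)^2]=(1-\rho^2)\,[1/\theta,\theta].
\]

\begin{theorem}\label{thm:net}
There are constants $c>0$ and $K_1\ge1$ with the following property. Let $k\ge1$ and $M=(d-1)^k$. There are disjoint sets $\{o\}$, $T$, $V$ with $|T|=M$ and $|V|\le K_1M$, a number $\tau_k\in[cM^{-\alpha},M^{-\alpha}/4]$, and symmetric matrices $C(\epsilon)$, $0\le\epsilon\le1$, indexed by their union, such that:

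\noindent(1) $C(\epsilon)$ has eigenvalues in $I_\rho$, at most $d$ nonzero off-diagonal entries per row, and $C(\epsilon)_{oo}\le2$;

\noindent(2) the Schur complement of $C(\epsilon)$ on $\{o\}\cup T$ is exactly
\[
I+\epsilon\tau_k\,(e_ov_T'+v_Te_o'),
\]
where $e_o$ is a coordinate vector and $v_T=M^{-1/2}\mathbf 1_T$;

\noindent(3) $C(0)$ is the direct sum of the identity on $T$ and a matrix on $\{o\}\cup V$, and $\|C(\epsilon)-C(0)\|_F^2\le K_1M\epsilon^2$, where $\|\cdot\|_F$ is the Frobenius norm.
\end{theorem}

After $V$ is marginalized out, the $M$ variables in $T$ are independent given the variable $o$. Only their weak dependence on $o$ distinguishes them from pure noise predictors.

\section{Discussion}\label{sec:disc}

In the generative model, the value of the quantitative responses comes from the sparsity that is lost when they are marginalized out. This loss is well known for latent variable graphical models \citep{CPW}. Theorem \ref{thm:lower} gives its exact order for prediction, and shows how much is recovered by recording the responses on part of the sample.

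The results concern worst-case rates with $s$, $d$ and $\theta$ fixed. The least favorable distributions use exact cancellations, so the gain for a particular data set may be smaller. Algorithm \ref{alg1} involves combinatorial searches and uses the constants of the model, and we make no claim about its running time. The upper bound also holds for $d=3$, but our lower bound needs $\lfloor d/2\rfloor\lceil d/2\rceil>d-1$, which fails there. Finally, the labels are always recorded in our setting. Their value for predicting $y$, and the rates for growing $s$ and $d$, are directions for further work.

\section*{Appendix}

By (C3) we may assume that $n$ and $p$ are large. We also have $1\le M_*\le p^{1-\gamma}$ and $1/p\le\xi_n\le K_0^{-\gamma}$.

\subsection*{A. The upper bound}

\begin{proof}[\bf Proof of Proposition \ref{prop}]
The vector $Cu$ equals $\Omega a$ on $O$ and vanishes on $H$, so $LCu=\Omega a$. Also $L\hat C=(\hat\Omega,0)$, so $L\hat Cu=\hat\Omega a$. Subtract the two identities.
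\end{proof}

\begin{lemma}\label{lem:pilot}
Let $\epsilon_m^2=\log p/\bar m$. With probability at least $1-K/p$, we have $\|\hat C-C\|\lesssim\epsilon_m$.
\end{lemma}

\begin{proof}
If $m\le K\log p$, the claim follows from the eigenvalue bounds. Otherwise $S_1$ is based on at least $cm$ vectors. Bernstein's inequality and a union bound show that all entries of $S_1-\Sigma$ are $O(\epsilon_m)$ with the stated probability. By Step 1 of Algorithm \ref{alg1}, the same holds for $\hat C^{-1}-\Sigma$. The rows of $C$ and $\hat C$ have $\ell_1$ norm at most $\theta\sqrt{d+1}$. Hence all entries of $\hat C-C=\hat C(\Sigma-\hat C^{-1})C$ are $O(\epsilon_m)$. This matrix is symmetric and has at most $2d+1$ nonzero entries per row, which gives the claim.
\end{proof}

\begin{lemma}\label{lem:approx}
Let $a$ have at most $s$ nonzero entries, and let $u$ be as in Proposition \ref{prop}. There is a vector $\tilde u$ with at most $3sdM_*$ nonzero entries such that $\epsilon_m^2\|u-\tilde u\|^2\lesssim\xi_n\|a\|^2$.
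\end{lemma}

\begin{proof}
If $M_*=q$ or $H$ is empty, take $\tilde u=u$, which has at most $s+|H|$ nonzero entries. Otherwise $M_*^{2\alpha+1}=n/\bar m$. Write $(1-\rho^2)C_{HH}=(1+\rho^2)I-2\rho A$, where $\|A\|\le1$. The generating function of the Chebyshev polynomials $\mathsf T_j$ gives
\[
C_{HH}^{-1}=I+2\sum_{j\ge1}\rho^j\,\mathsf T_j(A),\qquad\|\mathsf T_j(A)\|\le1 .
\]
Choose $k\ge0$ with $(d-1)^k\le M_*<(d-1)^{k+1}$. Define $\tilde u$ like $u$, with this series truncated at degree $k$. Its support lies within graph distance $k+1$ of the support of $a$, so it has size at most $s\{1+d\sum_{j=0}^k(d-1)^j\}\le3sdM_*$. Moreover $\|u-\tilde u\|\lesssim\rho^{k+1}\|a\|\le M_*^{-\alpha}\|a\|$, and $\epsilon_m^2M_*^{-2\alpha}=\xi_n$.
\end{proof}

\begin{lemma}\label{lem:est}
Suppose that $a$ depends only on batch 2, has at most $s$ nonzero entries, and satisfies $\|a\|\le K$. Then the output of Algorithm \ref{alg1} satisfies $\E\|\hat t-\Omega a\|^2\lesssim\xi_n$.
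\end{lemma}

\begin{proof}
Condition on batches 1 and 2, and put $t^*=\Omega a$. For each set of at most $s_*$ columns of $L$, consider the span of these columns, $\hat\Omega a$ and $t^*$. There are at most $(3p)^{s_*}$ such spaces, each of dimension at most $s_*+2$.

For $N$ standard normal vectors in dimension $j$, the sample second moment matrix is within $K\{\sqrt{(j+x)/N}+(j+x)/N\}$ of the identity in spectral norm, with probability at least $1-2e^{-x}$ \citep[Theorem 4.6.1]{Ver}. Take $x=(s_*+1)\log(3p)$. With probability at least $1-1/p$,
\[
|v'(S_3-\Sigma_{OO})w|\le\nu\|v\|\|w\|,\qquad\nu=K\sqrt{\xi_n},
\]
whenever $v$ and $w$ lie in the same one of these spaces. For $K_0$ large, $\nu\le1/(2\theta)$. Now
\[
\mathcal L(t)-\mathcal L(t^*)=\tfrac12(t-t^*)'S_3(t-t^*)+(t-t^*)'(S_3-\Sigma_{OO})t^* .
\]
So every candidate $t$ in Step 2, with $e=\|t-t^*\|$, satisfies
\[
e^2/(4\theta)-\nu\|t^*\|e\ \le\ \mathcal L(t)-\mathcal L(t^*)\ \le\ \theta e^2+\nu\|t^*\|e .
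\]
Hence a minimizer exists, and its squared error is at most $K(\|t-t^*\|^2+\nu^2)$ for every candidate $t$.

The vector $z=(C-\hat C)\tilde u$ has at most $s_*$ nonzero entries. By Proposition \ref{prop}, its candidate has error $\|L(C-\hat C)(u-\tilde u)\|$. Since $\|L\|\le1+\theta^2$, Lemmas \ref{lem:pilot} and \ref{lem:approx} bound the square of this error by $K\xi_n$. Step 3 does not increase the error and keeps it bounded. The exceptional events therefore contribute $O(1/p)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:upper}]
Before projection, $\hat\delta$ differs from the true vector in at most $2s$ coordinates, each by at most twice the largest coordinate of the noise. Its mean squared error is thus $O(\log p/n)$. Lemma \ref{lem:est} now gives $\E\|\hat\beta-\beta\|^2\lesssim\xi_n$. For $O=(X,y)$ we have $\phi=-\Omega_{Xy}/\Omega_{yy}$ and $\Omega_{yy}\ge1/\theta$. Hence $\hat\phi$ and $\hat\omega$ also have mean squared error $O(\xi_n)$. These three estimates are bounded and independent of $\hat\mu$. Therefore
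\[
z=\hat\beta'(\mu_X-\hat\mu_X),\qquad\hat\phi'(\mu_X-\hat\mu_X),\qquad\hat\mu_y-\mu_y
\]
have second moments $O(1/n)$. The function $\tanh$ is bounded and Lipschitz, and $\mathrm{Cov}(X)$ has bounded norm. So \eqref{reg} gives $\mathcal E_y\lesssim\xi_n$.

For classification, let $\Delta=\|\Sigma_{XX}^{1/2}\beta\|\in[\Lambda^{-1/2},\Lambda^{1/2}]$. Let $t_1$ be the component of $\Sigma_{XX}^{1/2}\hat\beta$ along $\Sigma_{XX}^{1/2}\beta$, and let $t_2$ be the length of the remainder. For $\hat\beta\ne0$, the conditional misclassification rate is
\[
\frac12\sum_{\pm}\Phi\bigg(\frac{-t_1\Delta/2\pm z}{\sqrt{t_1^2+t_2^2}}\bigg),
\]
where $\Phi$ is the standard normal distribution function. This function of $(t_1,t_2,z)$ attains its minimum $R_{Bayes}$ at $(\Delta,0,0)$. Its second derivatives are uniformly bounded on a ball of constant radius about that point, and the error rate is at most 1 everywhere. The conditional excess risk is therefore at most $K(\|\hat\beta-\beta\|^2+z^2)$. Taking expectations completes the proof.
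\end{proof}

\subsection*{B. Networks with a prescribed Schur complement}

We cancel the correlations among the leaves of a tree by attaching a second network to them. The idea resembles the isolation of outputs in a power divider \citep{Wil}, and the word ``response'' for a Schur complement comes from electrical networks \citep{CIM}. Lemmas \ref{lem:rules} and \ref{lem:synth} assemble the second network from pieces that realize averaging matrices. Lemma \ref{lem:fly} constructs sufficiently strong pieces from the butterfly graph of the fast Fourier transform.

\begin{lemma}\label{lem:path}
Let $0<r<1$. The tridiagonal matrix of order $j+1$ with diagonal $1+r^2$ and off-diagonal $-r$ has eigenvalues in $I_r=[(1-r)^2,(1+r)^2]$. The first and last diagonal entries of its inverse have a common value $g_j(r)$, and we write $h_j(r)$ for the upper right entry. Then
\[
0<g_j(r)<1,\qquad(1-r^2)r^j\le h_j(r)\le r^j,
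\]
and $0<g_j(r)-g_{j-1}(r)\le r^{2j}$ for $j\ge1$.
\end{lemma}

\begin{proof}
The eigenvalue bound follows from Gershgorin's theorem. The determinant of order $j$ is $(1-r^{2j+2})/(1-r^2)$. Cramer's rule gives
\[
1-g_j(r)=\frac{(1-r^2)r^{2j+2}}{1-r^{2j+4}},\qquad h_j(r)=\frac{(1-r^2)r^j}{1-r^{2j+4}} .
\]
The first expression decreases in $j$ and is at most $r^{2j+2}$.
\end{proof}

We call this tridiagonal matrix the \emph{path matrix}. Since $\lfloor d/2\rfloor\lceil d/2\rceil>d-1$, we can fix $r\in(0,\rho)$ such that
\begin{equation}\label{slack}
\sigma_0:=\frac{2\log(1/r)}{\log(\lfloor d/2\rfloor\lceil d/2\rceil)}<2\alpha .
\end{equation}
Put $\zeta=\min\{\rho,(1-r)^2-(1-\rho)^2\}$ and $\eta=\zeta/(d+2)\le1/6$. Every point within $\zeta$ of $I_r$ lies in $I_\rho$, and $1\in I_r$.

\paragraph{Networks.}
A \emph{network} with terminals $T$ and inner vertices $V$ is a matrix $\Gamma=(0_T\oplus D)+E$, with $D$ and $E$ symmetric, such that:
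\begin{itemize}
\item $D$ is indexed by $V$ and has eigenvalues in $I_r$;
\item the entries of $E$ are at most $\eta$ in absolute value, except that diagonal entries on $V$ may be as large as $2\eta$;
\item each inner vertex has at most $d$ neighbors and each terminal at most one. Distinct vertices are neighbors if their entry in $D$ or in $E$ is nonzero.
\end{itemize}
Then $\|E\|\le\zeta$, so $\Gamma_{VV}$ has eigenvalues in $I_\rho$. The \emph{response} of the network is $\Gamma_{TT}-\Gamma_{TV}\Gamma_{VV}^{-1}\Gamma_{VT}$, and its norm is bounded by a constant. A matrix is \emph{realizable} if it is a response.

Direct sums of realizable matrices are realizable. So are principal submatrices, by deleting terminals. So are multiples by $t\in[0,1]$, by scaling the rows and columns of the terminals by $\sqrt t$.

Two networks with the same terminals, disjoint inner vertices and responses $G_1,G_2$ can be \emph{joined} as follows. Add their matrices, and make the old terminals inner vertices with diagonal entry 1 in $D$. Link each of them with weight $\eta$ to a new terminal with diagonal entry $\eta^2$. Eliminating the inner vertices in two stages shows that the new response is
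\begin{equation}\label{join}
\eta^2I-\eta^2(I+G_1+G_2)^{-1}=\psi(G_1+G_2),\qquad\psi(x)=\frac{\eta^2x}{1+x}.
\end{equation}
Because $d\ge4$, the result is a network even if the terminals of one of the two parts have two neighbors.

\paragraph{Hierarchical matrices.}
Let $J_N$ be the $N\times N$ matrix with all entries $1/N$. Given \emph{radices} $b_1,\dots,b_k\in\{2,\dots,d-1\}$, put $B_0=1$ and $B_i=b_1\cdots b_i$. Let $P_i$ be the block diagonal matrix of order $B_k$ with blocks $J_{B_i}$. Thus $P_0=I$, and we put $P_{k+1}=0$.

The matrix $F=\sum_{i=1}^kc_iP_i$ has eigenvalue $c_1+\dots+c_j$ on the range of $P_j-P_{j+1}$, for $0\le j\le k$. Suppose that $f(0)=0$ and that $f$ has Lipschitz constant $K$ on an interval containing these eigenvalues. Taking successive differences of eigenvalues gives
\begin{equation}\label{lip}
f(F)=\sum_{i=1}^k\tilde c_iP_i,\qquad|\tilde c_i|\le K|c_i| .
\end{equation}

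Call a nonnegative sequence $x=(x_1,\dots,x_k)$ \emph{feasible with cost $\nu$} if every $\sum_ic_iP_i$ with $|c_i|\le x_i$ is realizable with at most $\nu B_k$ inner vertices. In that case $\sum_ix_i$ is bounded by a constant, since it is an eigenvalue of a response. Call $\sigma>0$ \emph{attainable} if, for some $c>0$ and all $N\ge2$, both matrices $\pm cN^{-\sigma}J_N$ are realizable with at most $c^{-1}N\log N$ inner vertices.

\begin{lemma}\label{lem:rules}
There is a constant $\kappa\ge2$ such that the following hold.

\noindent(a) If $x$ and $\tilde x$ are feasible with costs $\nu$ and $\tilde\nu$, then $(x+\tilde x)/\kappa$ is feasible with cost $\nu+\tilde\nu+1$.

\noindent(b) If $x$ is feasible with cost $\nu$ for the radices $b_2,\dots,b_k$, then $(0,x)/\kappa$ is feasible with cost $\nu/2+\kappa$ for the radices $b_1,\dots,b_k$.

\noindent(c) Some $\sigma>0$ is attainable.
\end{lemma}

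\begin{proof}
(a) Let the coefficients of $F$ be bounded by $(x+\tilde x)/\kappa$. For large $\kappa$, its eigenvalues lie in $[-\eta^2/2,\eta^2/2]$. On this interval $\psi^{-1}(z)=z/(\eta^2-z)$ has Lipschitz constant $4/\eta^2\le\kappa$. By \eqref{lip}, $\psi^{-1}(F)=G_1+G_2$, where the coefficients of $G_1$ and $G_2$ are bounded by $x$ and $\tilde x$. Join networks with these two responses.

(b) Assume for now that $w^2J_{b_1}$ is realizable with a bounded number of inner vertices, for a constant $w\in(0,\eta]$. Take a network on $B_k/b_1$ terminals with response $G$. Make its terminals inner vertices with diagonal entry 1 in $D$. Link each of them to $b_1$ new terminals with weight $w/\sqrt{b_1}$. The old terminals now have at most $b_1+1\le d$ neighbors.

Let $U$ be the isometry that repeats each coordinate $b_1$ times and divides by $\sqrt{b_1}$. Then $UU'=P_1$, and the new response is
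\[
-w^2U(I+G)^{-1}U'=-w^2P_1+w^2UG(I+G)^{-1}U' .
\]
Join this network with one whose response is $w^2P_1$. By \eqref{join}, the resulting response is $U\chi(G)U'$, where $\chi(x)=\psi\{w^2x/(1+x)\}$. We have $\chi(0)=0$ and $\chi'(0)>0$, so $\chi$ has a Lipschitz inverse near zero. As in (a), $\chi(G)$ can be any hierarchical matrix with coefficients bounded by $x/\kappa$. The map $A\mapsto UAU'$ sends the projections for the radices $b_2,\dots,b_k$ to $P_2,\dots,P_k$. The cost is $\nu/b_1+O(1)$. This proves (b) under the assumption.

(c) Two terminals with an edge between them realize $xJ_2$ for $|x|\le\eta$. So the assumption holds for $b_1=2$. Starting from this network and applying (b) $k-1$ times, we realize $\pm\eta\kappa^{1-k}J_{2^k}$ with cost at most $2\kappa$. Deleting terminals handles $2^{k-1}<N\le2^k$, so $\log_2\kappa$ is attainable. This in turn verifies the assumption for every $b_1\le d-1$. Enlarging $\kappa$ completes (b).
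\end{proof}

\begin{lemma}\label{lem:synth}
Let $\sigma$ be attainable and $\sigma_1>\sigma$. There is a $c>0$ such that, for every $k$ and all radices, $(cB_i^{-\sigma_1})_{i\le k}$ is feasible with cost $1/c$.
\end{lemma}

\begin{proof}
Fix an integer $\lambda\ge1$ with $2^{\lambda(\sigma_1-\sigma)}\ge\kappa^2$. For $j\ge0$ with $j\lambda<k$, let $\mathcal I_j=\{i\le k:j\lambda<i\le(j+1)\lambda\}$. By hierarchy $j$ we mean the one with radices $b_{j+1},\dots,b_k$. We keep the original labels, so its level $i$ averages over blocks of size $B_i/B_j$.

Let $i\in\mathcal I_j$. By attainability and direct sums, the sequence whose only nonzero entry is $cB_i^{-\sigma}$ at level $i$ is feasible in hierarchy $j$. Its cost is $O(\log B_i)=O(j+1)$. After fewer than $\lambda$ uses of Lemma \ref{lem:rules}(a), the sequence
\[
x^{(j)}_i=c\kappa^{-\lambda}B_i^{-\sigma}\,1\{i\in\mathcal I_j\}
\]
is feasible in hierarchy $j$ with cost $O(j+1)$.

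Put $z^{(j)}=x^{(j)}$ for the largest $j$. Going downward in $j$, define
\[
z^{(j)}=\big\{x^{(j)}+(0,z^{(j+1)})/\kappa\big\}/\kappa .
\]
By Lemma \ref{lem:rules}(a) and (b), $z^{(j)}$ is feasible with cost $\nu_j\le\nu_{j+1}/2+K(j+1)$. Hence $\nu_0\le K\sum_j(j+1)2^{-j}$ is bounded. For $i\in\mathcal I_j$ we have $B_i\ge2^{j\lambda}$, so
\[
z^{(0)}_i\ge c\kappa^{-\lambda-1-2j}B_i^{-\sigma}\ge c\kappa^{-\lambda-1}B_i^{-\sigma_1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:fly}
The exponent $\sigma_0$ in \eqref{slack} is attainable.
\end{lemma}

\begin{proof}
We show that if $\sigma$ is attainable, then so is $\max(\sigma_0,\sigma-\sigma_0/2)$. Starting from Lemma \ref{lem:rules}(c), finitely many repetitions prove the claim.

Let $\ell$ be odd, and let $b_1,\dots,b_\ell$ alternate between $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Then $r^i\asymp B_i^{-\sigma_0}$. Put $N=B_\ell$ and identify $\mathbb R^N$ with $\mathbb R^{b_1}\otimes\dots\otimes\mathbb R^{b_\ell}$, the first index varying fastest. Let $A_t$ act as $J_{b_t}$ on factor $t$ and as the identity on the other factors. These are commuting projections, and $P_i=A_1\cdots A_i$.

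Take inner layers $0,\dots,\ell$, each with $N$ vertices. Let $D$ have diagonal blocks $(1+r^2)I$, the block $-rA_t$ between layers $t-1$ and $t$, and zeros elsewhere. A vertex in an interior layer $t$ has $b_t+b_{t+1}=d$ neighbors. A vertex in an end layer has at most $\lceil d/2\rceil\le d-1$.

Let $x$ be a common eigenvector of the $A_t$. Its copies in the layers span an invariant subspace of $D$. On it, $D$ is the path matrix with edge $t$ removed whenever $A_tx=0$. By Lemma \ref{lem:path}, $D$ has eigenvalues in $I_r$, and
\[
(D^{-1})_{00}=g_0(r)I+F,\qquad(D^{-1})_{0\ell}=h_\ell(r)J_N,\qquad
F=\sum_{i=1}^\ell\{g_i(r)-g_{i-1}(r)\}P_i .
\]
The radices form a palindrome, so reversing the tensor factors defines a permutation matrix $Q$. By symmetry, $Q'(D^{-1})_{\ell\ell}Q=(D^{-1})_{00}$. Also $J_NQ=J_N$.

For $0<w\le\eta$, attach $N$ terminals to layer 0 by the block $wI$ and to layer $\ell$ by the block $\mp wQ$. Give them diagonal entries $2w^2g_0(r)\le\eta$. Each terminal has two neighbors, and the response is
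\begin{equation}\label{dirty}
-2w^2F\pm2w^2h_\ell(r)J_N .
\end{equation}

Put $\sigma_1=\sigma+\sigma_0/2$ and $w^2=c_1N^{-\max(\sigma_1-2\sigma_0,0)}$. The $i$th coefficient of $2w^2F$ is at most $2w^2r^{2i}\le Kc_1B_i^{-\sigma_1}$. For a small constant $c_1$, Lemma \ref{lem:synth} realizes $2w^2F$ with $O(N)$ inner vertices. Joining this network with \eqref{dirty} gives the response $\psi\{\pm2w^2h_\ell(r)\}J_N$. Its coefficient has the chosen sign, and its absolute value is at least
\[
cw^2r^\ell\asymp N^{-\max(\sigma_0,\,\sigma-\sigma_0/2)} .
\]
There are $O(N\log N)$ inner vertices. Consecutive odd values of $\ell$ give values of $N$ with a constant ratio. Deleting terminals therefore covers every $N\ge2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:net}]
Let all radices equal $b=d-1$. Take the $b$-ary tree with layers $0,\dots,k$. Let $U_t$ be the isometry from layer $t-1$ to layer $t$ that copies each value to the children and divides by $\sqrt b$. Define a symmetric matrix $D_0$ on the tree by
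\[
x'D_0x=(1+\rho^2)\|x\|^2-2\rho\sum_{t=1}^kx_t'U_tx_{t-1}.
\]
Since $2|x_t'U_tx_{t-1}|\le\|x_t\|^2+\|x_{t-1}\|^2$,
\begin{equation}\label{ends}
(1-\rho)^2I+\rho\,\Pi_0\ \preceq\ D_0\ \preceq\ (1+\rho)^2I-\rho\,\Pi_0,
\end{equation}
where $\Pi_0$ is the coordinate projection on the root and the leaves.

Let $x$ be a vector on the leaves in the range of $P_j-P_{j+1}$. The $j+1$ vectors $x,\ U_k'x,\ U_{k-1}'U_k'x,\dots$ in layers $k,\dots,k-j$ span an invariant subspace, on which $D_0$ is the path matrix with parameter $\rho$. Hence the leaf block of $D_0^{-1}$ is
\[
g_0(\rho)I+F_0,\qquad F_0=\sum_{i=1}^k\{g_i(\rho)-g_{i-1}(\rho)\}P_i .
\]
Likewise, the root entry of $D_0^{-1}$ is $g_k(\rho)$, and each root-to-leaf entry is $h_k(\rho)/\sqrt M$.

The $i$th coefficient of $F_0$ is at most $\rho^{2i}=B_i^{-2\alpha}$. By \eqref{slack} and Lemmas \ref{lem:synth} and \ref{lem:fly}, there is a constant $w\in(0,\eta]$ such that $w^2F_0$ is the response of a network $(0_T\oplus D)+E$ with $M$ terminals and $O(M)$ inner vertices. Let $V$ consist of these inner vertices and the vertices of the tree. Extend $E$ by zeros, and form a symmetric matrix $\tilde E$ by adding:
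\begin{itemize}
\item a link of weight $w$ between each terminal and the corresponding leaf, and $w^2g_0(\rho)$ on the diagonal of each terminal;
\item a link of weight $-w$ between a new vertex $o$ and the root, and $w^2g_k(\rho)$ on the diagonal of $o$.
\end{itemize}
Let $\tilde E_\epsilon$ result from multiplying the rows and the columns in $T$ by $\epsilon$. Define
\[
C(\epsilon)=(I_{\{o\}\cup T}\oplus D\oplus D_0)+\tilde E_\epsilon .
\]

Every vertex has at most $d$ neighbors, and $C(\epsilon)_{oo}\le2$. Let $\Pi$ be the coordinate projection on all vertices outside layers $1,\dots,k-1$ of the tree. The absolute row sums of $\tilde E_\epsilon$ are at most $\zeta$, and its rows in those layers vanish. So $-\zeta\Pi\preceq\tilde E_\epsilon\preceq\zeta\Pi$. By \eqref{ends} and the choice of $\zeta$, the direct sum lies between $(1-\rho)^2I+\zeta\Pi$ and $(1+\rho)^2I-\zeta\Pi$. This proves (1).

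There are no edges between the two parts of $V$, so their contributions to the Schur complement add. Its block on $T$ is
\[
I+\epsilon^2\big[w^2F_0+w^2g_0(\rho)I-w^2\{g_0(\rho)I+F_0\}\big]=I .
\]
Its entry at $o$ is 1, and the cross block is $\epsilon w^2h_k(\rho)v_T$. This proves (2) with $\tau_k=w^2h_k(\rho)$. The bounds on $\tau_k$ follow from Lemma \ref{lem:path} and $\rho^k=M^{-\alpha}$. Finally, $C(0)$ has no edges at $T$, and $C(\epsilon)-C(0)$ has $O(M)$ nonzero entries, each at most $\epsilon$ in absolute value. This proves (3).
\end{proof}

\subsection*{C. The lower bound}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
Multiply $W$ by $(1-\rho^2)^{-1/2}$. This turns the eigenvalue interval into $I_\rho$, preserves (C2), and changes $\mathcal E_y$ by a constant factor.

\emph{The family.} Let $o$ be the variable $X_1$ for classification and the variable $y$ for regression. In both cases take $\mu_1=-\mu_2=e_{X_1}/2$. Let $c_0>0$ be a small constant.

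Suppose first that $M_*\ge2K_1(d-1)$. Let $M=(d-1)^k$ be the largest power of $d-1$ not exceeding $M_*/(2K_1)$, and put
\[
\epsilon^2=\frac{c_0M^{2\alpha+1}\log p}{n}\le\frac{c_0\log p}{\bar m}\le1,\qquad\tau=\epsilon\tau_k .
\]
Since $|V|\le q/2\le q-1$, we can place the set $V$ of Theorem \ref{thm:net} on fixed coordinates among $Y_2,\dots,Y_q$. For each set $T$ of $M$ coordinates among $X_2,\dots,X_p$, let $C_T$ equal $C(\epsilon)$ on $\{o\}\cup T\cup V$ and the identity on the remaining coordinates.

If $M_*<2K_1(d-1)$, take instead $M=1$, $\epsilon^2=\tau^2=c_0\log p/n$ and $C_T=I+\tau(e_ov_T'+v_Te_o')$.

In both cases (C1) and (C2) hold, because $\delta_X'\Sigma_{XX}^{-1}\delta_X=1$ and $\delta'C_T\delta\le2$. Moreover $M\asymp M_*$, $\tau\le1/4$ and $\tau^2\asymp c_0M\log p/n$. The variables recorded on an incomplete unit have within-class precision matrix $I+\tau(e_ov_T'+v_Te_o')$.

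\emph{The sets are hard to distinguish.} Consider two normal laws with the same mean and with precision matrices whose eigenvalues lie in $I_\rho$. Their Kullback--Leibler divergence is at most a constant times the squared Frobenius distance between these matrices. For the complete units, use Theorem \ref{thm:net}(3) and note that the embedded matrix $C(0)$ does not depend on $T$. For the incomplete units, use Theorem \ref{thm:net}(2). When $M=1$ the same bounds are immediate. The divergence between the laws of the training data under any two sets is thus at most
\[
K(mM\epsilon^2+n\tau^2)\le Kc_0M\log p .
\]

A uniformly random $M$-subset of $p-1$ coordinates meets a given one in more than $M/2$ points with probability at most $2^M\{M/(p-1)\}^{M/2}$. Greedy selection therefore gives a family $\mathcal T$ with pairwise intersections at most $M/2$ and
\[
\log|\mathcal T|\ge\frac M2\log\frac{p-1}{4M}\ge\frac\gamma4M\log p .
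\]
Here we used $M\le p^{1-\gamma}$ and that $p$ is large. For distinct $T,\tilde T\in\mathcal T$ we have $\|v_T-v_{\tilde T}\|\ge1$. By Fano's inequality, every estimator of $T\in\mathcal T$ has maximal error probability at least
\[
1-\frac{Kc_0M\log p+\log2}{\log|\mathcal T|}\ge\frac12
\]
if $c_0$ is small enough.

\emph{Separation of the losses.} Let $\ell_T$ be the excess risk under $T$ of a fixed prediction rule. We claim that, for distinct $T,\tilde T\in\mathcal T$,
\begin{equation}\label{sep}
\ell_T+\ell_{\tilde T}\ge c\tau^2 .
\end{equation}

For regression, $\E(y\mid X)=-\tau v_T'X$. Within each class, $X$ has precision matrix $I-\tau^2v_Tv_T'$. Its density is therefore at least $\sqrt{1-\tau^2}\ge1/2$ times its density at $\tau=0$. Integrating against the latter gives $\ell_T+\ell_{\tilde T}\ge\tau^2\|v_T-v_{\tilde T}\|^2/4$.

For classification, the log odds under $T$ are $x_1+\tau v_T'x$. If $f_1,f_2$ are the class densities of $X$, then $\ell_T$ is the integral of $|f_1-f_2|/2$ over the set where the rule differs from the Bayes rule. Let $z_-$ and $z_+$ be the coordinates of $x$ along the unit vectors in the directions $v_T-v_{\tilde T}$ and $v_T+v_{\tilde T}$. Under $T$ and $\tilde T$, and in both classes, the part of $X$ orthogonal to $(x_1,z_-,z_+)$ is standard normal and independent of these three coordinates. Consider the region
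\[
1\le z_-\le2,\qquad|z_+|\le1,\qquad\tau/3\le x_1+\tau v_T'x\le2\tau/3 .
\]
It lies in a fixed bounded subset of $\mathbb R^3$ and has volume $2\tau/3$. On it, the log odds are at least $\tau/3$ under $T$ and at most $-\tau/3$ under $\tilde T$. The three-dimensional class densities are bounded below there. Hence they differ by at least $c\tau$ under either hypothesis. At every point over this region, the rule differs from one of the two Bayes rules. Integration proves \eqref{sep}.

\emph{Conclusion.} Given any procedure, estimate $T$ by a minimizer over $\mathcal T$ of the loss $\ell_T$ of the fitted rule. When this estimate is wrong, \eqref{sep} shows that the true loss is at least $c\tau^2/2$. The maximal excess risk is therefore at least $c\tau^2/4\asymp\xi_n$. Together with Theorem \ref{thm:upper}, this completes the proof.
\end{proof}

\end{document}
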